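# Limits of Robust Bundling Beyond Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers $m$ goods to one additive buyer and knows that every valuation has mean $\mu$ and mean absolute deviation (MAD) $d\in(0,2\mu)$. For independent goods, van Eck, Kleer and van Leeuwaarden showed that the best worst-case revenue per good tends to $\mu-d/2$, and that one bundle price attains it. We determine, in two models, how far independence can be weakened. If the seller knows only that the pairs forming the edges of a graph $G$ are independent, the guarantee survives if and only if the Lovász number of $G$ is $o(m)$. For every $G$ we find the loss of the best truthful mechanism up to factors that depend only on $d/\mu$. If the seller instead knows an upper bound $\rho$ on the pairwise correlations of the shortfalls $(\mu-X_i)^+$, we find the exact revenue in the many-goods limit. It is attained by a lottery between bundling and separate selling. For every $0<\rho<1$, bundling alone is strictly worse in this limit, even with a random price.

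## 1 Introduction

Bundling works for large catalogs because a buyer's low valuations for some goods are offset by high valuations for others (Bakos and Brynjolfsson, 1999). The seller needs little information about individual goods to exploit this. For independent valuations with known mean and variance, one bundle price asymptotically extracts the mean (Giannakopoulos et al., 2023). Van Eck, Kleer and van Leeuwaarden (2025) replace the variance by the MAD, which admits heavy tails. They prove that the optimal guarantee per good drops to $\mu-d/2$, and that deterministic bundling still attains it.

That result assumes little about the marginals, but it assumes mutual independence of the entire catalog. Films share actors and songs share genres. A seller may know that certain pairs of goods are unrelated, or that correlations are small, without knowing much more. We ask what any truthful mechanism can then guarantee. As in their paper, there is one additive buyer, and all goods have the same mean $\mu$ and MAD $d\in(0,2\mu)$.

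Our first contribution concerns a seller who knows a graph $G$ of independent pairs. We prove a lower bound on the revenue loss of every truthful mechanism, for every $G$. Splitting the catalog into bundles with deterministic prices matches this bound up to a factor depending only on $d/\mu$. It follows that $\mu-d/2$ is asymptotically attainable exactly when the Lovász number $\vartheta(G)$ is $o(m)$. When all pairs are independent, the optimal loss per good has order $m^{-1/3}$. For comparison, the analysis of van Eck et al. gives $O(m^{-1/5})$ under mutual independence.

Our second contribution concerns bounded correlation. Heavy-tailed valuations need not have correlations, but their shortfalls $(\mu-X_i)^+$ are bounded, and the MAD is twice the expected shortfall. We therefore bound the pairwise correlations of the shortfalls by $\rho$, and we solve the resulting problem exactly in the many-goods limit. An optimal seller tosses a biased coin between a random bundle price and a random price per good. For small $\rho$, the loss has order $\rho^{1/3}$.

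Our third contribution is that bundling ceases to be optimal. It is asymptotically optimal at $\rho=0$ and, with a random price, at $\rho=1$, but at no value in between. We also show that the use of shortfalls matters. Knowing that the valuations themselves are uncorrelated yields no more revenue per good than selling a single good.

The main technical difficulty is the lower bound for graphs. Nature must create a common shock that reduces the revenue of every mechanism, while keeping all prescribed pairs exactly independent. We cancel the shock along the edges by rounding a semidefinite representation of $G$. We then nest shocks of different sizes so that their losses add up.

### 1.1 Further related work

*Robust mechanisms for multiple goods.* Carroll (2017) shows that separate selling is optimal when the marginals are known and their dependence is not. Closest to our correlation results are Che and Zhong (2021). Their seller knows the means, and a dispersion moment for each bundle in a partition. She optimally sells those bundles at random prices. We borrow their use of equal-revenue distributions on rays. A correlation bound, however, compares the variance of the grand bundle with the unknown variances of single goods, so it has no partition structure.

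*Robust mechanisms for a single good.* Carrasco et al. (2018) solve the mean–variance and mean–support problems, and our bundle price densities are theirs. For the mean–MAD value, see Elmachtoub et al. (2021) and Chen et al. (2024). Van Eck et al. (2026) reduce mean–MAD to mean–support ambiguity for one good. Lemma 2.1 below is a version for many goods and all truthful mechanisms. It uses the idea of van Eck et al. (2025) of spreading the upper tail over many scales.

*Limited independence.* Bateni et al. (2015), Cai and Oikonomou (2021) and Makur et al. (2023) study how well simple mechanisms approximate the optimal revenue for dependent goods. Caragiannis et al. (2021) study posted prices with pairwise independent buyers. Gradwohl and Yehudayoff (2008) prove concentration bounds in terms of the chromatic number of a dependency graph. Our variance bound is a probabilistic reading of the orthonormal representations of Lovász (1979). The new part is the matching revenue bounds.

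### 1.2 Outline

Section 2 sets up the model, and Section 3 states three theorems. These are proved in Sections 4, 5 and 6. Section 7 treats uncorrelated valuations, and Section 8 concludes.

## 2 Model and preliminaries

Revenue scales with the valuations, so we take $\mu=1$ from now on. We fix $0<d<2$ and write
$$a=1-d/2,\qquad b=d/2 .$$
For $v\in\mathbb R^m_{\ge0}$, let $|v|=\sum_i v_i$ and $\bar v=|v|/m$. The unit vectors are $e_i$, and $\mathbf 1_I$ is the indicator vector of $I\subseteq[m]$.

### 2.1 Mechanism design

A mechanism consists of measurable allocation and payment rules $z:\mathbb R^m_{\ge0}\to[0,1]^m$ and $\pi:\mathbb R^m_{\ge0}\to\mathbb R_{\ge0}$. The buyer's utility is $u(v)=\langle z(v),v\rangle-\pi(v)$. The mechanism is *truthful* if $u\ge0$ and
$$u(v')\ge u(v)+\langle z(v),v'-v\rangle\qquad\text{for all }v,v'. \tag{2.1}$$
Then $u$ is nondecreasing and 1-Lipschitz in the $\ell_1$ norm, and $u(v)\le|v|$.

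For one good, no truthful mechanism earns more than the best posted price (Myerson, 1981; Riley and Zeckhauser, 1983). For a nonzero $w\ge0$, the map $x\mapsto(\langle z(xw),w\rangle,\pi(xw))/|w|$ is a truthful single-good mechanism. Hence every bounded random variable $S\ge0$ satisfies
$$\mathbb E\,\pi(Sw)\le |w|\,\sup_{x\ge0}x\,\mathbb P(S\ge x). \tag{2.2}$$

### 2.2 Distributionally robust framework

A distribution of $X\in\mathbb R^m_{\ge0}$ is *admissible* if $\mathbb EX_i=1$ and $\mathbb E|X_i-1|=d$ for all $i$. The *capped valuations* $Y_i=\min\{X_i,1\}$ then have mean $a$ and variance at most $ab\le 1/4$. They have the same covariances as the shortfalls $1-Y_i$. We consider three sets of admissible distributions.

- For a graph $G$ on $[m]$, the set $\mathcal Q(G)$ requires $X_i$ and $X_j$ to be independent for every edge $ij$.
- For $\rho\in[0,1]$, the set $\mathcal Q_m(\rho)$ requires $\operatorname{Cov}(Y_i,Y_j)\le\rho\sqrt{\operatorname{Var}Y_i\operatorname{Var}Y_j}$ for all $i\ne j$.
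- The set $\mathcal U_m$ requires finite variances and $\operatorname{Cov}(X_i,X_j)=0$ for all $i\ne j$.

For such a set $\mathcal Q$, the maximin and minimax revenues per good are
$$\underline V(\mathcal Q)=\sup_{(z,\pi)}\ \inf_{\mathbb P\in\mathcal Q}\frac{\mathbb E\,\pi(X)}m\ \le\ \overline V(\mathcal Q)=\inf_{\mathbb P\in\mathcal Q}\ \sup_{(z,\pi)}\frac{\mathbb E\,\pi(X)}m ,$$
where the suprema range over truthful mechanisms.

The next lemma lets Nature choose the capped valuations first, and then add the missing mean $b$ at negligible benefit to the seller.

**Lemma 2.1 (Hiding the upper tail).** *Let $Z$ be a random vector in $[0,1]^m$ with $\mathbb EZ_i=a$ and $\mathbb P(Z_i=1)>0$ for all $i$, and let $0<\varepsilon<1$. There are independent bounded variables $T_i\ge0$, independent of $Z$, such that*
$$X_i=Z_i+T_i\,\mathbf 1\{Z_i=1\}$$
*is admissible, has capped valuations $Z$, and satisfies $\mathbb E\,\pi(X)\le\mathbb E\,\pi(Z)+6m^2\varepsilon$ for every truthful mechanism.*

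*Proof.* Let $T_i$ have density $\varepsilon/x^2$ on $[1,L_i]$ and equal $0$ otherwise, where $\varepsilon\ln L_i=b/\mathbb P(Z_i=1)$. Then $\mathbb EX_i=1$ and $\min\{X_i,1\}=Z_i$, so the MAD is $2b=d$.

Fix a truthful mechanism. Taking $v'=2v$ in (2.1) gives $\pi(v)\le u(2v)-2u(v)$. Put $\phi_i(x)=u(2xe_i)-2u(xe_i)\ge0$. Since $u$ is nondecreasing and 1-Lipschitz,
$$\pi(v)\le\phi_i(x)+2(|v|-x)\qquad\text{whenever }0\le x\le v_i. \tag{2.3}$$
A change of variables shows that, for every $L\ge1$,
$$\int_1^L\frac{\phi_i(x)}{x^2}\,dx=2\int_L^{2L}\frac{u(xe_i)}{x^2}\,dx-2\int_1^2\frac{u(xe_i)}{x^2}\,dx\le2\ln2. \tag{2.4}$$

The event $X\ne Z$ has probability at most $m\varepsilon$. On this event, apply (2.3) with $x=T_i$ for an index $i$ that maximizes $X_i-Z_i$. We obtain
$$\pi(X)\le\sum_i\phi_i(T_i)+2m+2\sum_{i<j}\min\{T_i,T_j\}.$$
Moreover, $\mathbb E\min\{T_i,T_j\}\le\int_0^\infty\varepsilon^2\min\{1,x^{-2}\}\,dx=2\varepsilon^2$. The event therefore contributes at most $2m\varepsilon\ln2+2m^2\varepsilon+2m^2\varepsilon^2\le6m^2\varepsilon$ to the revenue. Its complement contributes at most $\mathbb E\,\pi(Z)$. ∎

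If $Z_i$ and $Z_j$ are independent, then so are $X_i$ and $X_j$.

### 2.3 The Lovász number

The *theta body* $\mathrm{TH}(G)$ consists of all $x\in\mathbb R^m$ for which there are Euclidean vectors $f_0,f_1,\dots,f_m$ with
$$\|f_0\|=1,\qquad\langle f_0,f_i\rangle=\|f_i\|^2=x_i,\qquad\langle f_i,f_j\rangle=0\ \text{ for every edge }ij. \tag{2.5}$$
The Lovász number is $\vartheta(G)=\max\{|x|:x\in\mathrm{TH}(G)\}$ (Lovász, 1979; Grötschel et al., 1988).

The conditions (2.5) are linear in the Gram matrix, so $\mathrm{TH}(G)$ is a compact convex subset of $[0,1]^m$. It contains each $e_i$. Any $f_i$ with $i\ge1$ may be replaced by $0$. Together with convexity, this shows that $\mathrm{TH}(G)$ is closed under decreasing coordinates towards $0$.

## 3 Main results

### 3.1 Selling with a graph of independent pairs

For $0<t\le1$, define
$$N_G(t)=\max\{|I|:t\mathbf 1_I\in\mathrm{TH}(G)\},\qquad\Lambda(G)=\int_0^1N_G(\delta^3)\,d\delta .$$
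One can read $N_G(t)$ as the largest number of variables, uncorrelated along the edges, that can all have squared correlation $t$ with one common factor.

**Theorem 3.1 (Independence Graph Theorem).** *For every graph $G$ on $m$ vertices,*
$$a-840\,\frac{\Lambda(G)}m\ \le\ \underline V(\mathcal Q(G))\ \le\ \overline V(\mathcal Q(G))\ \le\ a-\frac{a^2b^2}{2000}\,\frac{\Lambda(G)}m .$$
*The guarantee on the left is achieved by partitioning the goods and posting a deterministic price for each part.*

The constants are not optimized. To see where the cube comes from, consider a shock of probability $\delta$ that lowers the average value of a set of goods by $\delta$. The seller must either give a discount of order $\delta$ per good or lose sales with probability of order $\delta$. Yet the shock creates covariances of order only $\delta^3$, and Nature can cancel these along the edges of a set of $N_G(\delta^3)$ goods.

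**Corollary 3.2.** *Let $G_m$ be a graph on $m$ vertices, for each $m$.*

1. *$\underline V(\mathcal Q(G_m))\to a$ if and only if $\vartheta(G_m)/m\to0$. In that case, deterministic bundling of all goods attains the limit.*
2. *For vertex-transitive graphs, $a-\underline V(\mathcal Q(G_m))$ has order $(\vartheta(G_m)/m)^{1/3}$, with constants depending only on $d$. In particular, it has order $m^{-1/3}$ under pairwise independence.*

The number of independent pairs is thus a poor guide. Disjoint cliques of size $k$ have $\vartheta=m/k$, so they suffice however slowly $k$ grows. The balanced complete bipartite graph contains more than half of all pairs, but it has $\vartheta=m/2$ and does not suffice. It is not even enough that every linear-size set of goods contains an independent pair, since such graphs can have $\vartheta=\Omega(m)$ (Alon and Kahale, 1998).

### 3.2 Selling under bounded correlation

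For $0<r\le a$, put
$$p(r)=re^{a/r-1},\qquad\omega(r)=2rp(r)-r^2-a^2 .$$
Let $\Theta_r$ be the equal-revenue variable on $[r,p(r)]$, so that $\mathbb P(\Theta_r\ge x)=r/x$ on this interval. It has mean $a$ and variance $\omega(r)$. Let $r_1\in(0,a)$ solve $p(r_1)=1$. This is the known optimal guarantee for a single good.

For $\rho\in[0,1]$, let $R(\rho)$ be the unique $r\in[r_1,a]$ with
$$\rho=\frac{\omega(r)}{(\omega(r)+a^2)/p(r)-a^2}. \tag{3.1}$$
We show in Section 5 that $R$ decreases continuously from $R(0)=a$ to $R(1)=r_1$.

**Theorem 3.3 (Maximin Lottery Theorem).** *Let $\rho\in[0,1]$ and $\rho_m=\rho+(1-\rho)/m$. For every $m$,*
$$R(\rho_m)\le\underline V(\mathcal Q_m(\rho))\le\overline V(\mathcal Q_m(\rho))\le R(\rho).$$
*Hence both values tend to $R(\rho)$. Moreover, $a-R(\rho)\sim(3a^2b\rho)^{1/3}$ as $\rho\downarrow0$.*

*The guarantee $r=R(\rho_m)$ is achieved as follows. Put $p=p(r)$ and $s=r/p$. The seller draws one offer, which is either*

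- *the grand bundle at price $mx$, with density $2\gamma(p-x)/x$ for $x\in[r,p]$, or*
- *each good separately at price $x$, with density $\gamma\rho_m(2x-s)/x$ for $x\in[s,1]$.*

*The constant $\gamma>0$ makes the total probability equal to one.*

A correlation bound permits a volatile bundle value only if the individual valuations are volatile too. The separate prices earn more when individual valuations are dispersed, and this offsets what the bundle loses.

Neither component suffices alone. Let $V^{\rm bund}_m(\rho)$ be the best guarantee per good over $\mathcal Q_m(\rho)$ from selling the grand bundle at a random price. Define $B(\rho)\in[r_1,a]$ by
$$\omega(B(\rho))=\min\{\rho ab,\ \omega(r_1)\}.$$

**Theorem 3.4 (Bundling Gap Theorem).** *For all $\rho\in[0,1]$ and all $m$,*
$$B(\rho_m)\le V^{\rm bund}_m(\rho)\le B(\rho)+2m^{-1/3}.$$
*Separate selling guarantees at most $r_1$ per good. For every $0<\rho<1$,*
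$$r_1\le B(\rho)<R(\rho).$$
*The same bounds hold if Nature must satisfy $|\operatorname{Corr}(f(X_i),g(X_j))|\le\rho$ for all $i\neq j$ and all $f,g$ for which the correlation is defined. Bundling is therefore asymptotically suboptimal under this stronger assumption too, for $0<\rho<1$.*

The table gives rounded values for $d=\mu=1$. Above $\rho=\omega(r_1)/(ab)\approx0.354$, the correlation bound is of no use to a bundling seller. At that point the lottery earns about 19% more.

| $\rho$ | 0 | 0.01 | 0.2 | 0.354 | 1 |
|---|---|---|---|---|---|
| All mechanisms, $R(\rho)$ | 0.5 | 0.368 | 0.244 | 0.221 | 0.187 |
| Random bundle price, $B(\rho)$ | 0.5 | 0.365 | 0.217 | 0.187 | 0.187 |

All three theorems also hold for valuations in $[0,1]$ with known mean $a$, where $\rho$ bounds the ordinary correlation. The proofs are the same, with Lemma 2.1 omitted. Under mean–MAD information, by contrast, the ordinary correlation does not help.

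**Proposition 3.5.** *For every $m\ge2$, we have $\underline V(\mathcal U_m)=\overline V(\mathcal U_m)=r_1$.*

## 4 Proof of the Independence Graph Theorem

For $k\ge0$, put $\delta_k=4^{-k}$ and $N_k=N_G(\delta_k^3)\ge1$, and let $\Sigma=\sum_{k\ge0}\delta_kN_k$. For $\delta\in(\delta_{k+1},\delta_k]$ we have $N_k\le N_G(\delta^3)\le N_{k+1}$. Integrating gives
$$\tfrac34\Sigma\le\Lambda(G)\le3\Sigma. \tag{4.1}$$

### 4.1 Constructing the worst-case distribution

*Levels.* For each $k\ge1$, choose a set $I_k$ of size $N_k$ with $\delta_k^3\mathbf 1_{I_k}\in\mathrm{TH}(G)$. By convexity $\frac1m\mathbf 1_{[m]}\in\mathrm{TH}(G)$, so $I_k=[m]$ for large $k$. Let $H_k$ consist of the goods that first appear in $I_k$. For some $K$, the sets $H_1,\dots,H_K$ partition $[m]$, and $\delta_k^3\mathbf 1_{H_k}\in\mathrm{TH}(G)$.

Since $N_0\le N_1$, we have $\Sigma\le5\sum_{k\ge1}\delta_kN_k$. A good in $H_k$ contributes at most $\frac43\delta_k$ to $\sum_{j\ge1}\delta_jN_j$. Thus (4.1) gives
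$$\Lambda(G)\le20\sum_{k=1}^K\delta_k|H_k|. \tag{4.2}$$

*Signs that are negatively correlated along edges.* Fix a level $k$, write $t=\delta_k^3$, and take vectors as in (2.5) for the point $t\mathbf 1_{H_k}$. For $i\in H_k$, let $g_i=f_i-tf_0$. Then $\|g_i\|^2=t-t^2$, and $\langle g_i,g_j\rangle=-t^2$ on edges inside $H_k$.

Let $\chi_i$ be the sign of the inner product of $g_i$ with a standard Gaussian vector. We use one Gaussian vector per level, independently across levels. Then $\mathbb E\chi_i=0$. A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$ (Goemans and Williamson, 1995). Hence, on edges inside $H_k$,
$$\mathbb E\chi_i\chi_j=-\kappa_k,\qquad\kappa_k=\frac2\pi\arcsin\frac t{1-t}\ge\frac{\delta_k^3}2 .$$

*Nested shocks.* Let $U$ be uniform on $(0,1)$ and independent of the signs. Define
$$h_k=\begin{cases}-1,&U\le\delta_k/2,\\ +1,&\delta_k/2<U\le\delta_k,\\ 0,&U>\delta_k.\end{cases}$$
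These Haar functions have mean $0$, are orthogonal, and satisfy $\mathbb Eh_k^2=\delta_k$. For $i\in H_k$, put
$$\zeta_i=\sqrt{\delta_k^3/\kappa_k}\;\chi_i+\delta_kh_k .$$
Then $\mathbb E\zeta_i=0$ and $|\zeta_i|\le\sqrt2+\frac14<2$. On an edge inside $H_k$, we have $\mathbb E\zeta_i\zeta_j=-\delta_k^3+\delta_k^3=0$. For goods in different levels, $\mathbb E\zeta_i\zeta_j=0$ as well.

*Valuations.* Put
$$\ell=\frac a2,\qquad q=\frac a{2-a},\qquad\eta=\frac{\min\{q,1-q\}}4\ge\frac{ab}8 .$$
Let $\xi_1,\dots,\xi_m$ be uniform on $(0,1)$, independent of each other and of everything else. Set
$$Z_i=\begin{cases}1,&\xi_i\le q+\eta\zeta_i,\\ \ell,&\text{otherwise.}\end{cases}$$
The thresholds lie in $(0,1)$, so $\mathbb P(Z_i=1)=q$ and $\mathbb EZ_i=a$. On every edge,
$$\mathbb P(Z_i=Z_j=1)=q^2+\eta^2\,\mathbb E\zeta_i\zeta_j=q^2 .$$
Since $Z_i$ and $Z_j$ take only two values, they are independent.

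### 4.2 Bounding the revenue of every mechanism

Fix a truthful mechanism. Value that is not collected is either left to the buyer or not allocated:
$$am-\mathbb E\,\pi(Z)=\mathbb E\,u(Z)+\mathbb E\sum_iZ_i\,(1-z_i(Z)). \tag{4.3}$$
Both integrands are nonnegative.

For $0\le k\le K$, let $Z^k$ be the vector built from the same $\chi$ and $\xi$, but with $h_1=\dots=h_k=-1$ and $h_{k+1}=\dots=h_K=0$. We have $Z=Z^0$ on the event $\{U>1/4\}$, which has probability $3/4$. For $k\ge1$, we have $Z=Z^k$ on $\{\delta_k/4<U\le\delta_k/2\}$, which has probability $\delta_k/4$. These events are disjoint and independent of $(\chi,\xi)$.

Let $D_k=\{i\in H_k:Z_i^k=\ell\}$. Then $Z^{k-1}\ge Z^k$, and the two vectors differ only on $D_k$. Condition on $\chi$ and $Z^k$. For $i\in D_k$, the variable $\xi_i$ is uniform above its threshold. Passing to $Z^{k-1}$ raises that threshold by $\eta\delta_k$. Hence $Z_i^{k-1}=1$ with conditional probability at least $\eta\delta_k$. By (2.1),
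$$\mathbb E\,u(Z^{k-1})-\mathbb E\,u(Z^k)\ge(1-\ell)\,\eta\,\delta_k\ \mathbb E\sum_{i\in D_k}z_i(Z^k).$$

Summing over $k$ and using $u(Z^K)\ge0$ gives a lower bound on $\mathbb E\,u(Z^0)$. In (4.3), we count the utility on the event of probability $3/4$ and the unallocated value on the other events. This yields
$$am-\mathbb E\,\pi(Z)\ge\sum_{k=1}^K\delta_k\,\mathbb E\sum_{i\in D_k}\Big[\tfrac34(1-\ell)\eta\,z_i(Z^k)+\tfrac\ell4\big(1-z_i(Z^k)\big)\Big].$$
Each bracket is at least $\frac38\eta$, because $1-\ell\ge\frac12$ and $\ell/4\ge q/8\ge\eta/2$. Each good in $H_k$ belongs to $D_k$ with probability at least $1-q-2\eta\ge2\eta$. With (4.2), we conclude that
$$am-\mathbb E\,\pi(Z)\ge\tfrac34\eta^2\sum_k\delta_k|H_k|\ge\frac{a^2b^2}{2000}\,\Lambda(G).$$
Lemma 2.1 turns $Z$ into a member of $\mathcal Q(G)$. Letting $\varepsilon\downarrow0$ proves the upper bound on $\overline V$.

### 4.3 Constructing the partition

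**Lemma 4.1 (Variance bound).** *For every distribution in $\mathcal Q(G)$ and every $J\subseteq[m]$,*
$$\operatorname{Var}\sum_{i\in J}Y_i\le\frac{|J|}4\max_{y\in\mathrm{TH}(G)}\sum_{i\in J}y_i .$$

*Proof.* Assume that the variance is positive. In $L^2$, let $f_0$ be the standardization of $\sum_{i\in J}Y_i$. Let $w_i$ be the standardization of $Y_i$, or $0$ if $Y_i$ is constant. The vectors $f_i=\langle f_0,w_i\rangle w_i$ satisfy (2.5), so $y_i=\langle f_0,w_i\rangle^2$ defines a point of $\mathrm{TH}(G)$. The standard deviation of the sum equals
$$\sum_{i\in J}\sqrt{\operatorname{Var}Y_i}\,\langle f_0,w_i\rangle\le\frac12\sum_{i\in J}\sqrt{y_i}.$$
Cauchy–Schwarz completes the proof. ∎

For each $k\ge0$, let $x^k$ maximize $\sum_i\ln(\delta_k^3+x_i)$ over $\mathrm{TH}(G)$. The first-order condition is
$$\sum_i\frac{y_i}{\delta_k^3+x_i^k}\le M_k:=\sum_i\frac{x_i^k}{\delta_k^3+x_i^k}\qquad\text{for all }y\in\mathrm{TH}(G). \tag{4.4}$$
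Let $A_k=\{i:x_i^k\ge\delta_k^3\}$. Then $|A_k|\le N_k$, and (4.4) gives
$$\sum_{i\notin A_k}y_i\le2\delta_k^3M_k\qquad\text{for all }y\in\mathrm{TH}(G). \tag{4.5}$$
Taking $y=e_i$ in (4.4) shows that $x_i^k\ge1/m-\delta_k^3$, so $A_k=[m]$ for large $k$. The sets $J_k=A_k\setminus\bigcup_{j<k}A_j$ therefore partition the goods.

We next bound $M_k$. For $j>k$, at most $N_j$ coordinates of $x^k$ lie in $[\delta_j^3,\delta_{j-1}^3)$. Each contributes at most $64^{k-j+1}$ to $M_k$. The coordinates in $A_k$ contribute at most $N_k$ in total. Hence
$$\sum_{k\ge0}\delta_kM_k\le64\sum_{k\ge0}\sum_{j\ge k}16^{k-j}\delta_jN_j\le69\,\Sigma. \tag{4.6}$$

The seller gives $J_0$ away. For $k\ge1$, she offers $J_k$ at price $(a|J_k|-\Delta_k)^+$, where
$$\Delta_k=\delta_kN_k+\delta_{k-1}M_{k-1}.$$
The set $J_k$ has at most $N_k$ elements and is disjoint from $A_{k-1}$. By Lemma 4.1 and (4.5), its capped value has variance at most $\frac12N_k\delta_{k-1}^3M_{k-1}$. Since $X_i\ge Y_i$, Chebyshev's inequality shows that the revenue from $J_k$ falls short of $a|J_k|$ by at most
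$$\Delta_k+\frac{N_k^2\,\delta_{k-1}^3M_{k-1}}{2\Delta_k^2}=\Delta_k+\frac{8(\delta_kN_k)^2\,\delta_{k-1}M_{k-1}}{\Delta_k^2}\le9\Delta_k .$$
By (4.6) and (4.1), the total loss is at most $N_0+9\sum_{k\ge1}\Delta_k\le630\,\Sigma\le840\,\Lambda(G)$. This proves Theorem 3.1. ∎

### 4.4 Proof of Corollary 3.2

Write $\vartheta=\vartheta(G)$ and $\delta_*=(\vartheta/m)^{1/3}$. Every $x\in\mathrm{TH}(G)$ satisfies $N_G(\delta^3)\ge|\{i:x_i\ge\delta^3\}|$, so $\Lambda(G)\ge\sum_ix_i^{1/3}\ge|x|$. In the other direction, $N_G(t)\le\min\{m,\vartheta/t\}$. Therefore
$$\vartheta\le\Lambda(G)\le\tfrac32m\delta_* ,$$
and Theorem 3.1 gives the equivalence in part 1. By Lemma 4.1 and Chebyshev's inequality, the grand bundle at price $m(a-\delta_*)^+$ earns at least $a-\frac54\delta_*$ per good.

If $G$ is vertex-transitive, average a maximizer of $|x|$ over the automorphisms of $G$. This shows that $(\vartheta/m)\mathbf 1_{[m]}\in\mathrm{TH}(G)$, so $\Lambda(G)\ge m\delta_*$. Finally, the complete graph has $\vartheta=1$. ∎

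## 5 Proof of the Maximin Lottery Theorem

### 5.1 The value function

Put $L=a/r-1$, so that $p=re^L$. For $r<a$,
$$p'(r)=-Le^L<0,\qquad\omega'(r)=2r\big(e^L(1-L)-1\big)<0 .$$
Also $p(a)=a$, $\omega(a)=0$, and $p(r)\to\infty$ as $r\downarrow0$. Thus $r_1$ and $B$ are well defined, and $B$ is continuous.

The right side of (3.1) is continuous on $[r_1,a]$. It equals $1$ at $r_1$ and $0$ at $a$. For $r<a$, its reciprocal is
$$1+\Big(\frac1p-1\Big)\Big(1+\frac{a^2}\omega\Big),$$
which is strictly increasing in $r$. Hence $R$ is well defined, continuous and strictly decreasing.

As $L\downarrow0$, we have $\omega=r^2(2e^L-1-(1+L)^2)\sim a^2L^3/3$, and the denominator in (3.1) tends to $ab$. Since $a-r\sim aL$, this gives $a-R(\rho)\sim(3a^2b\rho)^{1/3}$.

### 5.2 The worst-case distribution

Let $r=R(\rho)$ and $p=p(r)\le1$. Let $W_1,\dots,W_m$ be independent Bernoulli variables with mean $p$, independent of $\Theta_r$. Put
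$$Z_i=W_i\,\Theta_r/p .$$
The buyer thus likes a random subset of the goods and values all of them equally.

We have $Z_i\in[0,1]$, $\mathbb EZ_i=a$ and $\mathbb P(Z_i=1)=r>0$. For $i\ne j$,
$$\operatorname{Cov}(Z_i,Z_j)=\omega(r),\qquad\operatorname{Var}Z_i=\frac{\omega(r)+a^2}p-a^2 .$$
By (3.1), all correlations equal $\rho$. Conditioning on $W$ and applying (2.2) to $S=\Theta_r/p$ gives
$$\mathbb E\,\pi(Z)\le\mathbb E|W|\cdot\frac rp=mr$$
for every truthful mechanism. Lemma 2.1 now yields $\overline V(\mathcal Q_m(\rho))\le R(\rho)$.

### 5.3 The guarantee of the lottery

Now let $r=R(\rho_m)$. Since $\rho_m>0$, we have $r<a<p$ and $s<1$. The mechanism is a lottery over posted prices, so it is truthful. Its payment per good is $t_B(\bar X)+\frac1m\sum_it_I(X_i)$, where
$$t_B(y)=\int_r^p2\gamma(p-x)\mathbf 1\{x\le y\}\,dx,\qquad t_I(y)=\int_s^1\gamma\rho_m(2x-s)\mathbf 1\{x\le y\}\,dx .$$
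Both functions are nondecreasing, so replacing $X$ by $Y$ can only lower the payment. They satisfy
$$t_B(y)\ge\gamma\big[(p-r)^2-(p-y)^2\big]\qquad\text{for }y\ge0, \tag{5.1}$$
$$t_I(y)\ge\gamma\rho_m\,y(y-s)\qquad\text{for }0\le y\le1. \tag{5.2}$$
Equality holds on $[r,p]$ in (5.1), and on $\{0\}\cup[s,1]$ in (5.2). Taking expectations, the revenue per good is at least
$$C+\gamma\Big(\frac{\rho_m}m\sum_i\operatorname{Var}Y_i-\operatorname{Var}\bar Y\Big), \tag{5.3}$$
where $C=\gamma[(p-r)^2-(p-a)^2+\rho_ma(a-s)]$.

Every distribution in $\mathcal Q_m(\rho)$ has $\operatorname{Cov}(Y_i,Y_j)\le\frac\rho2(\operatorname{Var}Y_i+\operatorname{Var}Y_j)$ for $i\ne j$. Summing gives
$$\operatorname{Var}\bar Y\le\frac{\rho_m}m\sum_i\operatorname{Var}Y_i . \tag{5.4}$$
The revenue per good is therefore at least $C$.

It remains to show that $C=r$. Let $Z_1=W_1\Theta_r/p$ be as in Section 5.2, for the present $r$. Evaluate (5.1) at $\Theta_r$ and (5.2) at $Z_1$. Both hold with equality. Both variables have mean $a$, and $\operatorname{Var}\Theta_r=\rho_m\operatorname{Var}Z_1$. The computation behind (5.3) thus gives
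$$C=\mathbb E\,t_B(\Theta_r)+\mathbb E\,t_I(Z_1).$$
Every price in $[r,p]$ earns exactly $r$ against $\Theta_r$, and every price in $[s,1]$ earns exactly $r$ against $Z_1$. The two price densities have total mass one, so $C=r$. ∎

## 6 Proof of the Bundling Gap Theorem

*The guarantee of bundling.* Let $r=B(\rho_m)$ and $p=p(r)$. Suppose first that $\rho_mab\le\omega(r_1)$. Then (5.4) gives $\operatorname{Var}\bar Y\le\rho_mab=\omega(r)$. Use only the bundle density $2\gamma(p-x)/x$ on $[r,p]$, rescaled to have mass one. By (5.1), the revenue per good is at least
$$\gamma\big[(p-r)^2-(p-a)^2-\omega(r)\big]=\mathbb E\,t_B(\Theta_r)=r .$$
If $\rho_mab>\omega(r_1)$, then $r=r_1$. In this case, post the bundle price $mx$ with density $1/(x\ln(1/r_1))$ for $x\in[r_1,1]$. The payment per good is at least $(\bar Y-r_1)/\ln(1/r_1)$, which has mean $r_1$.

*A hard distribution for bundling.* Let $r=B(\rho)$. Given $\Theta_r$, let $Z_1,\dots,Z_m$ be independent Bernoulli variables with mean $\Theta_r$. Then $\mathbb EZ_i=a$. By Chebyshev's inequality,
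$$\mathbb P\big(\bar Z>\Theta_r+m^{-1/3}\big)\le\tfrac14m^{-1/3}.$$
Bundle prices above $m$ earn nothing against $Z$. For $x\le1$,
$$x\,\mathbb P(\bar Z\ge x)\le x\,\mathbb P\big(\Theta_r\ge x-m^{-1/3}\big)+\tfrac14m^{-1/3}\le r+2m^{-1/3}.$$
The same bound holds for random prices by averaging.

Let $X$ be obtained from $Z$ by Lemma 2.1. We check that it satisfies the stronger correlation condition. Fix $i\ne j$ and square-integrable $f(X_i)$ and $g(X_j)$. Put
$$\alpha=\mathbb E[f(X_i)\mid Z_i=1]-\mathbb E[f(X_i)\mid Z_i=0],$$
and define $\beta$ in the same way for $g(X_j)$. Given $\Theta_r$, the two variables are independent, and their means are affine in $\Theta_r$ with slopes $\alpha$ and $\beta$. Their covariance is therefore $\alpha\beta\,\omega(r)$. Their variances are at least $\alpha^2ab$ and $\beta^2ab$. Hence the absolute correlation is at most $\omega(r)/(ab)\le\rho$. Letting $\varepsilon\downarrow0$ proves the upper bound under either correlation condition.

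*Separate selling.* Let the $Z_i$ be independent copies of $\Theta_{r_1}$. Every price earns at most $r_1$ per good, and Lemma 2.1 applies.

*The strict gap.* Let $0<\rho<1$ and $r=R(\rho)\in(r_1,a)$. The variable $Z_1$ of Section 5.2 lies in $(0,1)$ with positive probability, so $\operatorname{Var}Z_1<ab$. Hence $\omega(r)=\rho\operatorname{Var}Z_1<\rho ab$. Also $\omega(r)<\omega(r_1)$. Together these give $\omega(R(\rho))<\omega(B(\rho))$, and so $R(\rho)>B(\rho)$.

Finally, the stronger correlation condition only shrinks Nature's set. The guarantees $B(\rho_m)$ and $R(\rho_m)$ therefore remain valid under it. ∎

## 7 Insights from uncorrelated valuations

With a known variance bound, zero correlation is enough for Chebyshev's inequality, so bundling extracts the mean. Under MAD information, Nature can cancel the covariance of a common shock through rare events that produce almost no revenue.

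*Proof of Proposition 3.5.* Since $\mathcal U_m\subseteq\mathcal Q_m(1)$, Theorem 3.3 gives $\underline V(\mathcal U_m)\ge r_1$.

For the upper bound, write $\mathbf 1=\mathbf 1_{[m]}$ and fix $0<\varepsilon<1$. With probability $1-\varepsilon$, let $Z=\Theta_{r_1}\mathbf 1$. Otherwise let its coordinates be independent Bernoulli variables with mean $a$. By (2.2), $\mathbb E\,\pi(Z)\le mr_1+m\varepsilon$. Since $0\le1-Z_1Z_2\le(1-Z_1)+(1-Z_2)$, there is $\lambda\in[0,1]$ with
$$\mathbb EZ_iZ_j=1-2\lambda b\qquad\text{for all }i\ne j .$$

Draw $J$ uniformly from $[m]$, independently of $Z$, and put $X=Z+Te_J$. Here $T=0$ unless $Z=\mathbf 1$ or $Z=e_J$. In these two cases, $T$ has conditional density $\varepsilon/x^2$ on $[1,L]$ or $[1,L']$, respectively, and is $0$ otherwise. Choose $L,L'\ge1$ so that, for each $i$,
$$\mathbb E[T;\,J=i,\,Z=\mathbf 1]=\lambda b,\qquad\mathbb E[T;\,J=i,\,Z=e_i]=(1-\lambda)b .$$
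Then $X$ is bounded, $\mathbb EX_i=1$ and $\min\{X_i,1\}=Z_i$. At most one coordinate is raised, so $\mathbb EX_iX_j=\mathbb EZ_iZ_j+2\lambda b=1$. Thus the distribution of $X$ lies in $\mathcal U_m$.

By (2.3) and (2.4), the event $T>0$ contributes at most $(2\ln2+2m)\varepsilon$ to the revenue of any truthful mechanism. Letting $\varepsilon\downarrow0$ gives $\overline V(\mathcal U_m)\le r_1$. ∎

## 8 Conclusion and future directions

The guarantee $\mu-d/2$ needs far less than mutual independence. A graph of independent pairs preserves it exactly when its Lovász number is sublinear. It does not survive any fixed positive bound on the correlation of the shortfalls. When that bound is also below one, the seller strictly benefits from combining bundling with separate sales.

Three questions remain open. First, Theorem 3.1 determines the loss only up to constants, even for the complete graph. Second, when $\rho$ bounds the correlation of all functions of two valuations, we have shown that bundling is suboptimal but have not found the optimal value. Third, our results concern expected revenue, and we have not studied the competitive ratio or absolute regret under dependence.

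## References

Alon, N. and Kahale, N. (1998). Approximating the independence number via the ϑ-function. *Mathematical Programming* 80.

Bakos, Y. and Brynjolfsson, E. (1999). Bundling information goods: Pricing, profits, and efficiency. *Management Science* 45.

Bateni, M., Dehghani, S., Hajiaghayi, M. and Seddighin, S. (2015). Revenue maximization for selling multiple correlated items. arXiv:1412.3187.

Cai, Y. and Oikonomou, A. (2021). On simple mechanisms for dependent items. arXiv:2106.10814.

Caragiannis, I., Gravin, N., Lu, P. and Wang, Z. (2021). Relaxing the independence assumption in sequential posted pricing, prophet inequality, and random bipartite matching. *WINE*.

Carrasco, V., Farinha Luz, V., Kos, N., Messner, M., Monteiro, P. and Moreira, H. (2018). Optimal selling mechanisms under moment conditions. *Journal of Economic Theory* 177.

Carroll, G. (2017). Robustness and separation in multidimensional screening. *Econometrica* 85.

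Che, Y.-K. and Zhong, W. (2021). Robustly optimal mechanisms for selling multiple goods. arXiv:2105.02828.

Chen, Z., Hu, Z. and Wang, R. (2024). Screening with limited information: A dual perspective. *Operations Research* 72.

Elmachtoub, A. N., Gupta, V. and Hamilton, M. L. (2021). The value of personalized pricing. *Management Science* 67.

Giannakopoulos, Y., Poças, D. and Tsigonias-Dimitriadis, A. (2023). Robust revenue maximization under minimal statistical information. arXiv:1907.04220.

Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* 42.

Gradwohl, R. and Yehudayoff, A. (2008). t-Wise independence with local dependencies. arXiv:0706.1637.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

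Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* 25.

Makur, A., Mertzanidis, M., Psomas, A. and Terzoglou, A. (2023). On the robustness of mechanism design under total variation distance. arXiv:2310.07809.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research* 6.

Riley, J. and Zeckhauser, R. (1983). Optimal selling strategies: When to haggle, when to hold firm. *Quarterly Journal of Economics* 98.

van Eck, T. S. G., Kleer, P. and van Leeuwaarden, J. S. H. (2025). Robust optimality of bundling goods beyond finite variance. arXiv:2510.04343.

van Eck, T. S. G., Kleer, P. and van Leeuwaarden, J. S. H. (2026). Mean-variance finite-menu pricing. arXiv:2611.36348.
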